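\documentclass[11pt]{article}
\usepackage{amsmath, amsthm, amssymb, fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\rcut}{\mathrm{rcut}}
\newcommand{\range}{\mathit{range}}

\title{\textbf{The Range of Weighted Clustering Algorithms}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One way to choose among clustering algorithms is to ask how they react when the points are reweighted. The set of outputs obtainable in this way is called the range. Ackerman, Ben-David, Br\^anzei and Loker proved that the range of several popular methods always has at least two members, and they partly described the data on which the range of ratio-cut has only one.

We strengthen both results. For ratio-cut we give a necessary and sufficient condition that covers all data and can be tested in quadratic time. It follows from an exact formula for the worst approximation ratio of a fixed clustering over all weights. For the weight-sensitive methods we determine how small the range can be on $n$ points without tied distances. For fixed $k$ the answer is $\Theta(\log^{k-1}n)$ for $k$-means, $k$-median and $k$-medoids, and it is exactly $\lceil\log_2 n\rceil$ when $k=2$. For Ward's method and bisecting $k$-means it is $2^{\Theta(n)}$. On Euclidean data in general position, the range of $k$-means has at least $n-k+1$ members, which is sharp for $k=2$, while that of $k$-medoids can remain polylogarithmic.
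\end{abstract}

\section{Introduction}

Two clustering algorithms given the same data often return very different answers, and theory offers little help in choosing between them. One response to this ``user's dilemma'' is to sort algorithms by simple properties of their input-output behaviour. Ackerman, Ben-David, Br\^anzei and Loker~\cite{ABBL} proposed to look at what happens when points are duplicated or, more generally, weighted. They call the set of outputs that an algorithm produces on fixed data, over all weights, its \emph{range}. They then classify algorithms by whether the range is a single output always, sometimes, or never.

This classification leaves two questions. The first concerns ratio-cut, which ignores weights on some data only. The known sufficient condition for this is not necessary, and the known converse says nothing about clusterings that contain a singleton. We find the exact condition. It comes from a stronger fact: the worst weights for a fixed clustering put almost all of the mass on one point. As a result, the largest factor by which reweighting can make a clustering suboptimal has a closed form.

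The second question is one of degree. For $k$-means, $k$-medoids, Ward's method and their relatives, the classification says that the range has at least two members. We ask how many members it must have, and find that methods in the same category differ widely. For fixed $k$, the smallest range of $k$-median or $k$-medoids on $n$ points has order $\log^{k-1}n$. The same holds for $k$-means on metric spaces without ties. On almost every Euclidean data set, however, $k$-means has at least $n-k+1$ outputs. For Ward's method the number is always exponential.

\subsection{Related Work}

Invariance under duplication goes back to Fisher and Van Ness~\cite{FV}, and masses appear in the axioms of Wright~\cite{Wright}. The closest work is~\cite{ABBL}. We take from it the framework and the device of making a few points very heavy. We know of no later improvement of its ratio-cut theorem or of its bounds on the range. Ackerman et al.~\cite{Olig} study the related effect of adding a few adversarial points. Ling and Strohmer~\cite{LS} and Boedihardjo, Deng and Strohmer~\cite{BDS} give sufficient conditions for a partition to minimize ratio-cut on a fixed graph, whereas we ask for optimality under all weights at once.

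Several of our proofs count Voronoi partitions. Inaba, Katoh and Imai~\cite{IKI} bound their number from above in fixed dimension, and Conroy et al.~\cite{Conroy} study how balanced they can be. Our lower bound needs a vertex of large indegree in an ordered nearest neighbour graph. \'Agoston et al.~\cite{ADSSZ} proved that every $n$-point metric space has an order with maximum indegree $\Omega(\sqrt{\log n/\log\log n})$, and gave a doubling construction in which no order exceeds $\lceil\log_2 n\rceil$. Lemma~\ref{star} gives $\ln n$. Its proof is a direct use of backwards analysis~\cite{Seidel}, and we claim no novelty for the method. The weaker bound $\lceil\log_k n\rceil$ below is the usual counting bound for separating families; see~\cite{FK}.

\section{Preliminaries}

Throughout, $X$ is a set of $n$ points and $1<k<n$. A \emph{weight function} $w$ gives each point a positive weight, and $w(S)=\sum_{x\in S}w(x)$. A \emph{dissimilarity} $d$ is a symmetric function that vanishes on the diagonal and is positive elsewhere. It is \emph{tie-free} if $d(x,y)\ne d(x,z)$ whenever $y\neq z$.

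A \emph{$k$-clustering} $C$ is a partition of $X$ into $k$ non-empty clusters. We write $x\sim_C y$ when $x$ and $y$ share a cluster. A \emph{dendrogram} is a rooted binary tree with leaf set $X$. We identify it with its family of \emph{clusters}, the leaf sets of its subtrees.

\begin{definition}[Range~\cite{ABBL}]
For a partitional algorithm $\mathcal A$, $\range(\mathcal A(X,d,k))$ is the set of $k$-clusterings that $\mathcal A$ returns on $(X,d)$ for at least one weight function. For a hierarchical algorithm, $\range(\mathcal A(X,d))$ is the corresponding set of dendrograms.
\end{definition}

An algorithm may have to choose among several minimizers of its objective. Unless we say otherwise, our results hold however it chooses.

Fix an order on $X$. Say that $z$ \emph{prefers} $x$ to $y$ if $d(z,x)<d(z,y)$, or if these are equal and $x$ comes first. For a set $T\subseteq X$ of centers, the \emph{Voronoi clustering} $C(T)$ assigns each point to its most preferred center. Following the naming in~\cite{ABBL}, \emph{$k$-median} and \emph{$k$-medoids} return $C(T)$ for a $k$-set $T$ that minimizes $\sum_x w(x)\min_{c\in T}d(x,c)^e$, with $e=1$ and $e=2$ respectively.

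Write $D=d^2$. The \emph{$k$-means} objective is the sum over the clusters $S$ of
\[
\cost(S)=\frac1{w(S)}\sum_{\{x,y\}\subseteq S}w(x)w(y)D(x,y).
\]
In Euclidean space this is the weighted sum of squared distances to the centroid. Let $\pi_S$ be the probability vector proportional to $w$ on $S$, let $\delta_z=\pi_{\{z\}}$, and put $\Delta(v)=-\frac12\sum_{x,y}v(x)v(y)D(x,y)$. Expanding both sides shows that, for disjoint $S$ and $S'$,
\begin{equation}\label{merge}
\cost(S\cup S')-\cost(S)-\cost(S')=\frac{w(S)w(S')}{w(S)+w(S')}\,\Delta(\pi_S-\pi_{S'}).
\end{equation}
In Euclidean space $\Delta(\pi_S-\pi_{S'})$ is the squared distance between the two centroids.

\section{Refining the Basic Categories}

In the terms of~\cite{ABBL}, an algorithm is \emph{weight-robust} if its range always has one member, \emph{weight-sensitive} if it always has more, and \emph{weight-considering} otherwise. Ratio-cut is weight-considering, and Theorem~\ref{ratio} says exactly when it ignores weights. Table~\ref{summary} lists our bounds for weight-sensitive methods. The lower bound in each row holds for every data set of the stated kind, and the upper bound holds for at least one.

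\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|l|c|c|}
\hline
\textbf{Algorithm}&\textbf{Data}&\textbf{Lower bound}&\textbf{Upper bound}\\
\hline
$k$-median, $k$-medoids, PAM&all&$\binom{\lceil\ln n\rceil}{k-1}$&$\lceil\log_2n\rceil^{k-1}$\\
$k$-means&tie-free&$\binom{\lceil\ln n\rceil}{k-1}$&$\lceil\log_2n\rceil^{k-1}$\\
The four above, $k=2$&all&$\lceil\log_2n\rceil$&$\lceil\log_2n\rceil$\\
$k$-means&generic Euclidean&$n-k+1$&$\binom{n-1}{k-1}$\\
Min-sum&all&$\binom n{k-1}$&---\\
\hline
Ward's method&all&$2^{n/2-1}$&$4^n$\\
Bisecting $k$-means&tie-free&$2^{n/3-1}$&$4^n$\\
\hline
\end{tabular}
\caption{The smallest possible size of the range on $n$ points.}
\label{summary}
\end{table}

\section{Partitional Methods}

We begin with ratio-cut. We then treat the center-based objectives, first on arbitrary data and then in Euclidean space.

\subsection{Ratio-Cut Clustering}

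Here the data is a symmetric non-negative \emph{similarity} $s$. Ratio-cut returns a $k$-clustering that minimizes
\[
\rcut(C,w)=\frac12\sum_{S\in C}\frac{1}{w(S)}\sum_{y\in S,\;x\notin S}s(x,y)w(x)w(y).
\]
Let $\mathrm{opt}(w)$ denote the minimum. A clustering is \emph{perfect} if every within-cluster similarity exceeds every between-cluster similarity. It is \emph{separation-uniform} if all between-cluster similarities are equal. By~\cite[Theorem 4.1]{ABBL}, the range has one member if some $k$-clustering has both properties. It has more than one if it contains a clustering that has neither property and has no singleton cluster.

For $x\in X$, sort the $n-1$ values $s(x,y)$, $y\ne x$, in increasing order. Let $\eta(x)$ be the $(k-1)$st value and $L(x)$ the sum of the first $k-1$. For a $k$-clustering $C$, put
\[
U_C(x)=\sum_{S\in C,\;x\notin S}\ \max_{y\in S}s(x,y).
\]

\begin{definition}[Level]
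A $k$-clustering $C$ is \emph{level} if, for all distinct $x,y\in X$,
\begin{enumerate}
\item[(a)] $s(x,y)>\eta(x)$ implies $x\sim_C y$, and
\item[(b)] $s(x,y)<\eta(x)$ implies that $\{y\}$ is a cluster of $C$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{level}
We always have $U_C(x)\ge L(x)$, and equality holds for all $x$ if and only if $C$ is level.
\end{lemma}
\begin{proof}
Fix $x$. A \emph{transversal} picks one point from each of the $k-1$ clusters that miss $x$. The largest total similarity of a transversal to $x$ is $U_C(x)$. Any set of $k-1$ points other than $x$ has total at least $L(x)$. Equality holds exactly when the set contains every $y$ with $s(x,y)<\eta(x)$ and no $y$ with $s(x,y)>\eta(x)$. Finally, a point $y\neq x$ lies in no transversal exactly when $y\sim_C x$, and in every transversal exactly when $\{y\}$ is a cluster.
\end{proof}

\begin{lemma}\label{sandwich}
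For all $C$ and $w$,
\[
\sum_x w(x)L(x)\ \le\ 2\,\rcut(C,w)\ \le\ \sum_x w(x)U_C(x).
\]
The first inequality is an equality if and only if $C$ is level.
\end{lemma}
\begin{proof}
Exchanging the order of summation gives
\begin{equation}\label{regroup}
2\,\rcut(C,w)=\sum_x w(x)\sum_{S\in C,\;x\notin S}\ \sum_{y\in S}\pi_S(y)s(x,y).
\end{equation}
Each innermost sum is an average, so it lies between the minimum and the maximum of $s(x,\cdot)$ on $S$. For fixed $x$ the minima are attained at $k-1$ distinct points, so they add up to at least $L(x)$. This proves both inequalities.

If the first is an equality, then for every $x$ the minima add up to $L(x)$ and each average equals its minimum. The weights are positive, so each minimum also equals the corresponding maximum. Hence $U_C=L$. Conversely, if $U_C=L$ then the two bounds coincide. Now apply Lemma~\ref{level}.
\end{proof}

\begin{lemma}\label{limit}
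For each $k$-clustering $C$ and each $x\in X$, there are weight functions $w_\epsilon$ and a $k$-clustering $C'$ such that $2\,\rcut(C,w_\epsilon)\to U_C(x)$ and $2\,\rcut(C',w_\epsilon)\to L(x)$ as $\epsilon\to0$.
\end{lemma}
\begin{proof}
Give $x$ weight $1$. In each cluster of $C$ that misses $x$, give weight $\epsilon$ to one point of greatest similarity to $x$. Give all remaining points weight $\epsilon^2$. Let $C'$ consist of $k-1$ points least similar to $x$, as singletons, and one cluster containing everything else. In~\eqref{regroup}, only the term of $x$ survives in the limit. It tends to $U_C(x)$ for $C$ and equals $L(x)$ for $C'$.
\end{proof}

These lemmas give the full characterization.

\begin{theorem}\label{ratio}
Let $(X,s)$ be any data set and $1<k<n$.
\begin{enumerate}
\item Let $C$ be a $k$-clustering and $\rho\ge1$. Then $\rcut(C,w)\le\rho\cdot\mathrm{opt}(w)$ for all $w$ if and only if $U_C(x)\le\rho L(x)$ for all $x$. In particular, if $L$ is positive then
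\[
\sup_w\frac{\rcut(C,w)}{\mathrm{opt}(w)}=\max_{x\in X}\frac{U_C(x)}{L(x)}.
\]
\item If there is no level $k$-clustering, the range of ratio-cut has more than one member.
\item If there is a level $k$-clustering, then for every $w$ the optimal $k$-clusterings are exactly the level ones.
\end{enumerate}
Thus, when ties between optimal clusterings are broken by a fixed order, the range has one member if and only if a level $k$-clustering exists. This can be decided in $O(n^2)$ time.
\end{theorem}
\begin{proof}
In part 1, sufficiency follows from Lemma~\ref{sandwich} and necessity from Lemma~\ref{limit}. If the range is $\{C\}$, then $C$ is optimal for all $w$, so it is level by part 1 with $\rho=1$ and Lemma~\ref{level}. This proves part 2. Part 3 is the equality case of Lemma~\ref{sandwich}.

For the test, compute each $\eta(x)$ by linear-time selection. Form a graph $G$ by joining $x$ and $y$ whenever $s(x,y)>\eta(x)$, and mark $y$ whenever $s(x,y)<\eta(x)$ for some $x$. A $k$-clustering is level exactly when it splits no component of $G$ and every marked point is a singleton. Since $k<n$, it has at most $k-1$ singletons. So one exists exactly when the marked points are isolated in $G$, there are at most $k-1$ of them, and $G$ has at least $k$ components.
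\end{proof}

\begin{corollary}
A $k$-clustering without singletons is optimal for all weights if and only if all its between-cluster similarities equal $\min_{x\ne y}s(x,y)$.
\end{corollary}
\begin{proof}
Suppose that $C$ is level and has no singletons. By (b), $\eta(x)=\min_{y\neq x} s(x,y)$. By (a), $s(x,y)=\eta(x)=\eta(y)$ whenever $x\not\sim_Cy$. So $\eta$ is constant and equals the least similarity. Conversely, the stated condition forces $\eta$ to equal the least similarity, and then (a) and (b) hold.
\end{proof}

Neither of the earlier conditions is necessary. Let $s$ be the adjacency function of two disjoint three-vertex paths. The two paths form the only level $2$-clustering, and it is not perfect.\footnote{So Lemma 2 of~\cite{ABBL} needs the hypothesis used in its proof, that some within-cluster similarity is \emph{strictly} smaller than a between-cluster one.} Next, let $s(i,j)=\min(i,j)$ on $\{1,\dots,n\}$. The only level $k$-clustering is $\{1\},\dots,\{k-1\},\{k,\dots,n\}$, and for $k\ge3$ it is not separation-uniform.

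\subsection{$K$-Means and Related Objectives}

We first show that the range contains every Voronoi clustering, and then count these. The next lemma is the single-point test of Hartigan and Wong~\cite{HW}, stated so as to allow negative values of $\Delta$.

\begin{lemma}\label{move}
If $S$ and $S'$ are clusters of an optimal $k$-means clustering and $z\in S$, then
\[
\Delta(\delta_z-\pi_S)\le\max\{0,\Delta(\delta_z-\pi_{S'})\}.
\]
\end{lemma}
\begin{proof}
Suppose not. Then $S\ne\{z\}$ and $S\neq S'$. We have $\delta_z-\pi_S=\frac{w(S)-w(z)}{w(S)}(\delta_z-\pi_{S\setminus\{z\}})$. So by~\eqref{merge}, removing $z$ from $S$ saves
\[
\frac{w(z)w(S)}{w(S)-w(z)}\Delta(\delta_z-\pi_S)\ \ge\ w(z)\Delta(\delta_z-\pi_S).
\]
Adding $z$ to $S'$ costs at most $w(z)\max\{0,\Delta(\delta_z-\pi_{S'})\}$, which is less.
\end{proof}

\begin{lemma}\label{heavy}
For each $(X,d)$ there is $\theta>1$ with the following property. Let $T\subseteq Y\subseteq X$ with $|T|=k$, and suppose that $w(c)\ge\theta w(z)$ for all $c\in T$ and $z\in Y\setminus T$. Then, on $Y$, $k$-median and $k$-medoids return $C(T)$, and $k$-means separates the points of $T$. If $d$ is tie-free, $k$-means also returns $C(T)$.
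\end{lemma}
\begin{proof}
Assume that $Y\ne T$, and let $u$ be the largest weight in $Y\setminus T$. Implied constants depend only on $(X,d)$. For $k$-median and $k$-medoids, the centers $T$ cost $O(u)$. Any other $k$-set omits a point of $T$ and costs $\Omega(\theta u)$.

For $k$-means, $C(T)$ costs $O(u)$. A cluster with two points of $T$ costs $\Omega(\theta u)$, as its two heaviest points show. So each optimal cluster $S$ contains exactly one $c\in T$. Then $\|\pi_S-\delta_c\|_1=O(1/\theta)$, and hence $\Delta(\delta_z-\pi_S)=D(z,c)+O(1/\theta)$ for every $z$. If $d$ is tie-free and $\theta$ is large, Lemma~\ref{move} places every point with its nearest center.
\end{proof}

\begin{lemma}\label{star}
Every data set contains distinct points $x,a_1,\dots,a_r$, with $r\ge\ln n$, such that $a_j$ prefers $x$ to $a_i$ whenever $i<j$. Consequently, it has at least $\binom{\lceil\ln n\rceil}{k-1}$ Voronoi $k$-clusterings.
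\end{lemma}
\begin{proof}
List $X$ in a uniformly random order $v_1,\dots,v_n$. For $j\ge2$, call $v_j$ \emph{good} if its most preferred predecessor is $v_1$. Given $v_j$ and the set of its predecessors, $v_1$ is uniform in that set. So $v_j$ is good with probability $1/(j-1)$, and some order has at least $\sum_{j=2}^n1/(j-1)\ge\ln n$ good points. Take $x=v_1$, and let $a_1,\dots,a_r$ be the good points in order.

For a $(k-1)$-set $I\subseteq\{1,\dots,r\}$, let $T_I=\{x\}\cup\{a_i:i\in I\}$. If $i\in I$, the cluster of $a_i$ in $C(T_I)$ contains no $a_j$ with $j>i$. So we recover $I$ from $C(T_I)$ by taking the largest index in each cluster that misses $x$.
\end{proof}

For the upper bound we use subsets of the cube $\{0,1\}^m$. For $x\ne y$, let $\ell(x,y)$ be the largest coordinate in which they differ. Call $d$ \emph{lexicographic} if $d(z,x)<d(z,y)$ whenever $z$ agrees with $x$ in coordinate $\ell(x,y)$. Such a $d$ is tie-free. The Euclidean distance between the points $(2^ix_i)_{i\le m}$ is lexicographic, since $4^j>\sum_{i<j}4^i$.

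\begin{lemma}\label{trees}
Under a lexicographic dissimilarity, a subset of $\{0,1\}^m$ has at most $m^{k-1}$ Voronoi $k$-clusterings.
\end{lemma}
\begin{proof}
Let $j$ be the largest coordinate that is not constant on $T$. Every $z$ prefers all centers that agree with it in coordinate $j$ to all centers that do not. Repeat this within each of the two groups of centers. It follows that $C(T)$ is computed by a decision tree with $k$ leaves, in which the queried coordinates decrease along every path.

Let $N_m(k)$ count such trees. We show that $N_m(k)\le m^{k-1}$ by induction on $m$, starting from $N_m(1)=1$ and $N_0(k)=0$ for $k\ge2$. Either the root queries coordinate $m$ or no node does. So, with $0^0=1$,
\[
N_m(k)= N_{m-1}(k)+\sum_{a=1}^{k-1}N_{m-1}(a)N_{m-1}(k-a)\le(m-1)^{k-1}+(k-1)(m-1)^{k-2}\le m^{k-1}.\qedhere
\]
\end{proof}

This suffices for $k$-median and $k$-medoids, which return only Voronoi clusterings. In general $k$-means returns others as well, so we construct a metric on which it does not.

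\begin{lemma}\label{metric}
For every $m$ there is a lexicographic metric on $\{0,1\}^m$ such that, on every subset and for all weights, every optimal $k$-means clustering is a Voronoi clustering.
\end{lemma}
\begin{proof}
Implied constants depend only on $m$, and $t$ is large in terms of $m$. Put $F=t^{2m}$ and $M_i=t^{m-i}$ for $1\le i\le m$, so that $M_i\le\sqrt F/t$. Define $d=\sqrt D$ by
\[
D=\sum_{i=1}^mF^iD_i,\qquad
D_i(x,y)=\begin{cases}0&\text{if }x_i=y_i,\\ 1&\text{if }x_i\ne y_i\text{ and }\ell(x,y)=i,\\ M_i&\text{if }x_i\ne y_i\text{ and }\ell(x,y)>i.\end{cases}
\]
The function $D_i$ depends only on coordinates $i,\dots,m$, and the terms with $i<j$ add up to $O(F^j/t)$. Hence $d$ is lexicographic, and if $\ell(x,y)=j$ then
\begin{equation}\label{size}
D(x,y)=F^j(1+O(1/t))\qquad\text{and}\qquad D(z,x)-D(z,y)=O(M_jF^j)\ \text{ for all }z.
\end{equation}
Any three distinct points can be named so that $\ell(x,z)=\ell(y,z)>\ell(x,y)=j$. Then $xy$ is the shortest side, and
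\[
|d(x,z)-d(y,z)|=O(M_jF^j/F^{(j+1)/2})=O(F^{j/2}/t)<d(x,y).
\]
So $d$ is a metric.

Choose a heaviest point in each cluster of an optimal clustering. Let $A$ and $B$ be two of the clusters, with chosen points $h$ and $h'$, where $w(h)\ge w(h')$. It suffices to show that $\{A,B\}$ is the Voronoi clustering of $Y=A\cup B$ with centers $h,h'$. Note that $\{A,B\}$ is an optimal partition of $Y$ into two parts.

Flipping a coordinate preserves $D$, so assume that $h=0$. Scale the weights so that $w(Y)=1$, which gives $w(0)\ge2^{-m}$. Let
\[
Y_i=\{y\in Y\setminus\{0\}:\ell(y,0)=i\},\qquad K=\max_iF^iw(Y_i).
\]

\textbf{Step 1: an estimate for $\Delta$.} Say that a vector $v$ on $Y$ has \emph{scale} $\sigma$ if its entries sum to zero, $\|v\|_1\le2$, and $\sum_{y\in Y_i}|v(y)|=O(\sigma/F^i)$ for all $i$. We claim that in this case
\begin{equation}\label{estimate}
\Delta(v)=\sum_iF^iv(Y_i)^2+O(\sigma/t).
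\end{equation}
Fix $i$, and obtain $v'$ from $v$ by moving all mass on $\bigcup_{l>i}Y_l$ to the point $0$. Then $\|v-v'\|_1=O(\sigma/F^{i+1})$, so the quadratic form of $F^iD_i$ changes by $O(M_i\sigma/F)=O(\sigma/t)$. On the support of $v'$, the function $D_i$ is $1$ if exactly one argument lies in $Y_i$, and $0$ otherwise. As $v'$ sums to zero, $-\frac12\sum_{x,y}v'(x)v'(y)D_i(x,y)=v(Y_i)^2$. Summing over $i$ proves~\eqref{estimate}.

\textbf{Step 2: a dominant coordinate.} By~\eqref{merge}, $\{A,B\}$ maximizes the gain
\[
w(A')w(B')\Delta(\pi_{B'}-\pi_{A'})
\]
over partitions $\{A',B'\}$ of $Y$ with $0\in A'$. Since $w(A')\ge2^{-m}\ge 2^{-m}w(B')$, the vector $\pi_{B'}-\pi_{A'}$ has scale $K/w(B')$. Take for $B'$ a set $Y_i$ that attains $K$. The scale is then $F^i$, and~\eqref{estimate} shows that the gain is $\Omega(K)$.

Now let $v=\pi_B-\pi_A$ and $\sigma=K/w(B)$. By optimality $\Delta(v)=\Omega(\sigma)$. So by~\eqref{estimate}, some $j$ has $F^jv(Y_j)^2=\Omega(\sigma)$. Since $|v(Y_j)|\le1$, we get $\sigma=O(F^j)$. Since $F^j|v(Y_j)|=O(\sigma)$, we get $|v(Y_j)|=\Omega(1)$. Writing $\alpha=\pi_A(Y_j)$ and $\beta=\pi_B(Y_j)$, we have
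\begin{equation}\label{tails}
|\alpha-\beta|=\Omega(1),\qquad \pi(Y_i)=O(F^{j-i})\quad\text{for all $i$ and }\pi\in\{\pi_A,\pi_B\}.
\end{equation}

\textbf{Step 3: coordinate $j$ decides the partition.} Let $z\in Y$ and $\pi\in\{\pi_A,\pi_B\}$.

Suppose first that $z=0$ or $\ell(z,0)\le j$. Then $\delta_z-\pi$ has scale $F^j$, and~\eqref{estimate} and~\eqref{tails} give
\[
\Delta(\delta_z-\pi)=F^j\big((z_j-\pi(Y_j))^2+O(1/t)\big).
\]
The non-negative numbers $(z_j-\alpha)^2$ and $(z_j-\beta)^2$ differ by at least $(\alpha-\beta)^2$. By Lemma~\ref{move}, $z$ lies in the cluster that gives the smaller one. Taking $z=0\in A$ shows that $\alpha<\beta$. Hence $z\in B$ exactly when $z_j=1$.

Suppose next that $\ell(z,0)>j$. Then $j<m$, so $M_j\ge t$. We have
\[
\Delta(\delta_z-\pi)=D(z,0)+\sum_y\pi(y)\big(D(z,y)-D(z,0)\big)-\tfrac12\sum_{y,y'}\pi(y)\pi(y')D(y,y').
\]
The last sum is $O(F^j)$, by~\eqref{tails} and the bound $D(y,y')\le2D(y,0)+2D(y',0)$. Consider the middle sum. By~\eqref{size} and~\eqref{tails}, a set $Y_i$ contributes $O(F^j/t)$ if $i<j$, and $O(M_iF^j)=O(M_jF^j/t)$ if $i>j$. For $y\in Y_j$ we have $D(z,y)-D(z,0)=M_jF^j(1-2z_j)+O(F^j/t)$. Therefore
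\[
\Delta(\delta_z-\pi)=D(z,0)+M_jF^j\big((1-2z_j)\pi(Y_j)+O(1/t)\big).
\]
This is positive, because $D(z,0)\ge F^{j+1}$. Since $\beta-\alpha=\Omega(1)$, Lemma~\ref{move} again shows that $z\in B$ exactly when $z_j=1$.

Finally, $\pi_B(h')\ge2^{-m}$, so~\eqref{tails} forces $\ell(h',0)\le j$. As $h'_j=1$, we have $\ell(h,h')=j$. Since $d$ is lexicographic, splitting by coordinate $j$ gives the Voronoi clustering with centers $h,h'$.
\end{proof}

\begin{theorem}\label{centers}
Let $\mathcal A$ be $k$-means, $k$-median or $k$-medoids, and let $1<k<n$.
\begin{enumerate}
\item Every $n$-point data set has $|\range(\mathcal A(X,d,k))|\ge\lceil\log_kn\rceil$.
\item Every $n$-point data set, assumed tie-free in the case of $k$-means, has
\[
|\range(\mathcal A(X,d,k))|\ge\binom{\lceil\ln n\rceil}{k-1}.
\]
\item Some tie-free $n$-point metric space has $|\range(\mathcal A(X,d,k))|\le\lceil\log_2n\rceil^{k-1}$. For $k$-median and $k$-medoids it can be taken to be Euclidean.
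\end{enumerate}
So the smallest range on tie-free data has size $\Theta(\log^{k-1}n)$ for fixed $k$, and size exactly $\lceil\log_2n\rceil$ for $k=2$.
\end{theorem}
\begin{proof}
By Lemma~\ref{heavy}, any two points are separated by some member of the range. If the range has $R$ members, the cluster labels therefore give an injection from $X$ to $\{1,\dots,k\}^R$. This proves part 1. Part 2 follows from Lemmas~\ref{heavy} and~\ref{star}. For part 3, take any $n$ points of the cube with $m=\lceil\log_2n\rceil$. Apply Lemma~\ref{trees} to the metric of Lemma~\ref{metric} for $k$-means, and to the Euclidean example for the other two objectives.
\end{proof}

The \emph{min-sum} objective, $\sum_{S\in C}\sum_{x,y\in S}w(x)w(y)d(x,y)$, always has a much larger range.

\begin{theorem}
On every data set, the range of min-sum has at least $\binom n{k-1}$ members.
\end{theorem}
\begin{proof}
Give weight $W$ to any $k-1$ points and weight $1$ to the rest. Making the heavy points singletons has a cost independent of $W$, while every other $k$-clustering costs $\Omega(W)$. The remaining cluster has at least two points, so different choices give different clusterings.
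\end{proof}

\subsection{$K$-Means in Euclidean Space}

We now show that $k$-means has many more outputs on typical Euclidean data than on the metric of Lemma~\ref{metric}. We write $|xy|$ for Euclidean distance.

\begin{definition}[Generic]
A Euclidean data set $X$ is \emph{generic}, or in \emph{general position}, if it is tie-free and the following holds. For all distinct $y,q,z,z'\in X$ and all $c,c'\in X\setminus\{y,q,z,z'\}$, no point $\mu\notin\{c,c'\}$ on the line through $y$ and $q$ satisfies both $|z\mu|=|zc|$ and $|z'\mu|=|z'c'|$.
\end{definition}

In every dimension, almost every data set is generic. Indeed, fix all points except $z'$. The first equation has at most two solutions $\mu$, and for each solution other than $c'$ the second confines $z'$ to a hyperplane.

\begin{theorem}\label{euclid}
On every generic Euclidean data set, the range of $k$-means has at least $n-k+1$ members. On the line it has at most $\binom{n-1}{k-1}$, so the bound is sharp for $k=2$.
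\end{theorem}

For $Y\subseteq X$ with $|Y|\ge k$, let $\mathcal R(Y)$ be the set of partitions of $Y$ into $k$ parts that are the unique optimum for some weights. The proof shows that either there are enough Voronoi clusterings, or two members of $\mathcal R(Y)$ differ in a single point, which we can then delete. It uses two lemmas.

\begin{lemma}\label{light}
Let $Y'\subseteq Y$, and let $C'\in\mathcal R(Y')$ be the unique optimum for weights $w$. Then some member of $\mathcal R(Y)$ restricts to $C'$. If each point of $Y\setminus Y'$ has a unique nearest centroid of $C'$, then assigning the points to these centroids gives such a member.
\end{lemma}
\begin{proof}
Give weight $\epsilon$ to the points of $Y\setminus Y'$. As $\epsilon\to0$, the cost of a partition tends to the cost of its restriction to $Y'$. A partition of $Y'$ into fewer than $k$ parts can be refined to one with $k$ parts and strictly smaller cost, by splitting off points that differ from their centroids. Hence, for small $\epsilon$, every optimum restricts to $C'$. This persists under small changes of the weights.

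The costs of two different partitions are different rational functions of the weights. To see this, take a pair that is together in just one of them and let both its weights grow; just one cost stays bounded. So a small change of the weights makes the optimum unique.

For the last claim, an extension of $C'$ that assigns each new point $z$ to the cluster with centroid $\mu_z$ has cost $\cost(C')+\epsilon\sum_z|z\mu_z|^2+O(\epsilon^2)$.
\end{proof}

\begin{lemma}\label{cross}
Let $Y$ be generic, let $Z\subset Y$ have $k-2$ points, and let $x,y,p,q\in Y\setminus Z$ be distinct. Suppose that $C(Z\cup\{x,y\})=C(Z\cup\{p,q\})$, with $p$ in the cluster of $x$ and $q$ in the cluster of $y$. If $|pq|<|px|$, then two distinct members of $\mathcal R(Y)$ agree after one point is deleted.
\end{lemma}
\begin{proof}
In the quadrilateral $xyqp$, call $xp$ and $yq$ the \emph{inner} sides, and $xy$ and $pq$ the \emph{outer} sides. The exchanges $(x,y)\leftrightarrow(p,q)$ and $(x,p)\leftrightarrow(y,q)$ preserve these types and the hypothesis on the Voronoi clusterings. We claim that they can be used to arrange that
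\begin{equation}\label{shape}
|pq|<|px|,\qquad\text{and either}\quad|yq|<|xy|\quad\text{or}\quad|py|^2\le|px|^2+|xy|^2 .
\end{equation}
By hypothesis, some outer side is shorter than some inner side. If, in addition, some outer side is longer than some inner side, make $pq$ a shortest outer side and $px$ a longest inner side. Then $|pq|<|px|$ and $|yq|<|xy|$.

Otherwise, since there are no ties, both outer sides are shorter than both inner sides. Then $|pq|<|px|$ under all four labellings. The four values of $|px|^2+|xy|^2-|py|^2$ add up to $2\|x-y+q-p\|^2\ge0$, by Euler's quadrilateral identity. So one of them is non-negative, which proves the claim.

Let $\tau^*=\min\{1,|xy|^2/|yq|^2\}$, and fix $0<\tau<\tau^*$. On $Y'=Z\cup\{x,y,q\}$, give weight $1-\tau$ to $y$, weight $\tau$ to $q$, and weight $W$ to the other points. As $|Y'|=k+1$, a partition into $k$ parts joins exactly one pair. Joining $y$ and $q$ costs $\tau(1-\tau)|yq|^2$. As $W\to\infty$, every other cost has a larger limit:
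\begin{itemize}
\item Joining $q$ to $c\in Z\cup\{x\}$ gives $\tau|qc|^2$, and $|qc|>|qy|$ by the first Voronoi clustering.
\item Joining $y$ to $c\in Z$ gives $(1-\tau)|yc|^2$, and $|yc|>|yq|$ by the second.
\item Joining $y$ to $x$ gives $(1-\tau)|xy|^2$, and $|xy|^2>\tau|yq|^2$.
\item Joining two points of weight $W$ gives $\infty$.
\end{itemize}
So for large $W$ the optimum on $Y'$ is unique. Its centroids are the points of $Z\cup\{x\}$ and $\mu(\tau)=(1-\tau)y+\tau q$. Also $\mu(\tau)\notin Z\cup\{x\}$, since $|q\mu(\tau)|<|qy|$.

For $z\in Y\setminus Y'$, let $c_z$ be its nearest point in $Z\cup\{x\}$, and put $g_z(\tau)=|z\mu(\tau)|^2-|zc_z|^2$. We have $c_p=x$ and
\[
g_p(\tau)=(1-\tau)\big(|py|^2-|px|^2-\tau|yq|^2\big)+\tau\big(|pq|^2-|px|^2\big).
\]
Here $g_p(0)>0$, because $p$ prefers $x$ to $y$. By~\eqref{shape}, $g_p(\tau^*)<0$, both when $\tau^*=1$ and when $\tau^*<1$. So the quadratic $g_p$ changes sign at some $\tau_0\in(0,\tau^*)$. Since $Y$ is generic, $g_z(\tau_0)\ne0$ for $z\ne p$. Apply Lemma~\ref{light} with $\tau$ just below and just above $\tau_0$. The two resulting members of $\mathcal R(Y)$ differ only in whether $p$ is with $x$ or with $y$.
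\end{proof}

\begin{proof}[Proof of Theorem~\ref{euclid}]
We show by induction that $|\mathcal R(Y)|\ge|Y|-k+1$ for $Y\subseteq X$. The case $|Y|=k$ is trivial. Otherwise list $Y$ as $v_1,\dots,v_r$, and let $Z=\{v_1,\dots,v_{k-2}\}$. For $k\le i\le r$, let $u_i$ be the nearest point to $v_i$ among $v_{k-1},\dots,v_{i-1}$, and let $T_i=Z\cup\{u_i,v_i\}$. By Lemma~\ref{light}, each $C(T_i)$ lies in $\mathcal R(Y)$. If they are all distinct, we are done.

Suppose that $C(T_i)=C(T_j)$ with $i<j$, and put $p=v_j$ and $q=u_j$. Each of the two clusters that miss $Z$ contains one of $u_i,v_i$ and one of $p,q$. Write $\{u_i,v_i\}=\{x,y\}$, with $x$ in the cluster of $p$. The point $p$ comes after $x$ and $y$ in the list, so it differs from both. As $x\ne q$, the choice of $u_j$ gives $|pq|<|px|$. As $|px|<|py|$, it follows that $q\ne y$.

Lemma~\ref{cross} now gives a point $z$ such that restriction to $Y\setminus\{z\}$ is not injective on $\mathcal R(Y)$. By Lemma~\ref{light}, the image of this restriction contains $\mathcal R(Y\setminus\{z\})$. Hence $|\mathcal R(Y)|\ge|\mathcal R(Y\setminus\{z\})|+1$, which completes the induction.

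On the line, optimal weighted $k$-means clusters are intervals~\cite{Fisher58}. This gives the upper bound.
\end{proof}

Being lexicographic is an open condition, so the Euclidean example of Theorem~\ref{centers} can be perturbed to be generic. This separates two objectives that both minimize squared distances to centers.

\begin{corollary}
For all $1<k<n$, there is an $n$-point Euclidean data set on which $k$-medoids has at most $\lceil\log_2n\rceil^{k-1}$ outputs and $k$-means has at least $n-k+1$.
\end{corollary}

\section{Hierarchical Algorithms}

The weight-sensitive hierarchical methods of~\cite{ABBL} turn out to have exponentially large ranges. For the upper bounds we use points on a line. The number of dendrograms on such points whose clusters are all intervals is a Catalan number, which is less than $4^n$.

\subsection{Ward's Method}

Ward's method~\cite{Ward} starts from singletons and repeatedly merges two clusters that minimize the quantity~\eqref{merge}, called their \emph{linkage}.

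\begin{theorem}
On every $n$-point data set, the range of Ward's method has at least $2^{n/2-1}$ members. On the line it has fewer than $4^n$.
\end{theorem}
\begin{proof}
Call a dendrogram \emph{strict} if some weights produce it with a unique best merge at every step. By continuity, these weights can be taken distinct.

Given a strict dendrogram on $Y$ with such weights, we \emph{insert} a point $z\notin Y$ by giving it a weight $\epsilon$ much smaller than all others. The linkage of $\{z\}$ and $\{y\}$ is $\epsilon D(z,y)\,w(y)/(w(y)+\epsilon)$. So for small $\epsilon$, the first merge joins $z$ to the lightest of its nearest neighbours in $Y$, say $y$. By continuity, the later merges are as before. The result is a strict dendrogram in which the leaf $y$ is replaced by the pair $\{y,z\}$. Different dendrograms remain different after insertion.

Let $r(n)$ be the least number of strict dendrograms on $n$ points, so that $r(1)=r(2)=1$. We prove $r(n)\ge2^{n/2-1}$ by induction. Let $n\ge3$, and call $\{y,z\}$ a \emph{close pair} if $y$ is a nearest neighbour of $z$ in $X$.

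\textbf{Case 1}: Two different close pairs intersect. If $y$ is a nearest neighbour of $z$, insert $y$ and then $z$ into the strict dendrograms on $X\setminus\{y,z\}$. This gives at least $r(n-2)$ strict dendrograms with the cluster $\{y,z\}$. No dendrogram has two intersecting pairs as clusters, so there are at least $2r(n-2)\ge 2^{n/2-1}$ in total.

\textbf{Case 2}: The close pairs are disjoint. They then partition $X$, and the only nearest neighbour of a point is its partner. Take a close pair $\{y,z\}$. Let $u$ be a nearest point to $y$ in $X\setminus\{y,z\}$, and let $u'$ be the partner of $u$. Inserting $u$ last gives at least $r(n-1)$ strict dendrograms with the cluster $\{u,u'\}$. Inserting $u$, $y$, $z$ last, in this order, gives at least $r(n-3)$ with the cluster $\{u,y,z\}$. No dendrogram has both clusters, and $2^{-1/2}+2^{-3/2}>1$. This completes the induction.

On the line only adjacent clusters are merged (see also~\cite{GRS}). Indeed, take three clusters with centroids $a<b<c$ and weights $w_a,w_b,w_c$. Let $\lambda$ be the smaller of the two linkages that involve the middle cluster. Then
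\[
(c-a)^2>(b-a)^2+(c-b)^2\ge\lambda\,(1/w_a+1/w_c),
\]
so the outer two have linkage greater than $\lambda$. Hence all clusters are intervals.
\end{proof}

\subsection{Divisive Algorithms}

For a partitional algorithm $\mathcal P$, the \emph{$\mathcal P$-divisive} algorithm splits the data in two using $\mathcal P$ and recurses on both parts. Taking $\mathcal P$ to be $k$-means gives bisecting $k$-means.

\begin{theorem}
Let $\mathcal P$ be $k$-means, $k$-median or $k$-medoids. On every tie-free $n$-point data set, the range of the $\mathcal P$-divisive algorithm has at least $2^{n/3-1}$ members. On the line it has fewer than $4^n$.
\end{theorem}
\begin{proof}
Define a dendrogram of $Y$ \emph{led by} $x\in Y$ recursively. If $Y=\{x\}$, it is a leaf. Otherwise choose $y\in Y\setminus\{x\}$, split $Y$ by $C(\{x,y\})$, and use dendrograms led by $x$ and by $y$ on the two parts.

Every such dendrogram of $X$ is in the range. List $x$ first, followed by the chosen points from the top of the tree downwards. Give the $i$th point weight $\theta^{-i}$. The two centers used at a node are its two heaviest points, so Lemma~\ref{heavy} applies at every node.

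We show by induction that each $x$ leads at least $2^{n/3-1}$ dendrograms. This is trivial for $n\le3$. Let $n\ge4$. If two choices of $y$ give different splits, each split extends to at least $2^{n/3-2}$ dendrograms, and we are done.

Otherwise a single split separates $x$ from every $y$, so it is $\{x\},X\setminus\{x\}$. Any point may then lead $X\setminus\{x\}$, so the next split may be any Voronoi $2$-clustering of that set. These separate all pairs, so there are at least $\lceil\log_2(n-1)\rceil$ of them. For $n=4,5$ this gives two dendrograms, which is enough. For $n\ge6$ it gives at least $3\cdot2^{(n-1)/3-2}\ge2^{n/3-1}$.

On the line, all three choices of $\mathcal P$ split an interval into two intervals.
\end{proof}

\section{Heuristic Approaches}

Partitioning around medoids (PAM)~\cite{PAM} starts from any $k$ centers in $X$. It exchanges a center for a non-center as long as some exchange lowers the $k$-median cost, and then returns the Voronoi clustering of its centers.

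\begin{theorem}
For every initialization, the range of PAM is the set of all Voronoi $k$-clusterings. Hence the bounds of Theorem~\ref{centers} for $k$-median also hold for PAM.
\end{theorem}
\begin{proof}
Give weight $W$ to the points of a $k$-set $T$, and weight $1$ to the rest. Suppose that the current centers are $T'\ne T$. Since $|T'\setminus T|=|T\setminus T'|$, some $c\in T'\setminus T$ has at most one point of $T$ in its cluster. Exchange $c$ for that point, or for any point of $T\setminus T'$ if there is none. One more heavy point becomes a center, and no heavy point moves farther from the centers. So the cost falls by $\Omega(W)-O(1)$. For large $W$, PAM can therefore stop only at $T$.
\end{proof}

\section{Conclusion}

We determined exactly when ratio-cut ignores weights, and how far from optimal reweighting can make any given clustering. We also showed that the guaranteed range of a weight-sensitive method may be polylogarithmic, polynomial or exponential in the number of points. A user who wants weights to steer the result thus has, on some data, far more outcomes available with $k$-means than with $k$-medoids.

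Some gaps remain. For generic Euclidean $k$-means with $k\ge3$, we know only that the smallest range lies between $n-k+1$ and $\binom{n-1}{k-1}$. For $k$-means with $k\ge 3$ on data with ties, we proved only a logarithmic bound. The leading constants in Theorem~\ref{centers} for $k\ge3$, and the bases of the exponentials for the hierarchical methods, are also open.

\end{document}
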